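# A Sharp Threshold on the Rate of Attenuation for Global Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small, decaying excitation signal can lead the classical extremum seeking loop past local maxima. The plant is single-input, smooth, locally exponentially stable and noise-free. The usual time-scale separation is imposed, and the high-pass corner frequency is at least the low-pass corner frequency $\omega_l$. We show that the answer changes when the relative decay rate of the amplitude passes $2\omega_l$. If this rate is bounded by a smaller constant, no adaptation law and no gain frees a loop started at rest near a strict local maximum. Above the threshold, we use the gradient-gated law of Bhattacharjee and Subbarao with an explicit shaping function, a large gain and an added rate limit $2(1+\varepsilon)\omega_l$. It brings the loop to rest with its output arbitrarily close to the global maximum. This holds for every objective that tends to $-\infty$ and has a null set of critical points, outside an arbitrarily small set of initial estimates and amplitudes in a prescribed range. The attenuation used, $\exp(O(1/\varepsilon))$, is optimal up to the constant in the exponent.

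## 1 Introduction

Extremum seeking control (ESC) tunes the reference of an unknown plant by perturbing it and correlating the perturbation with the measured output. The classical loop, analyzed by Krstić and Wang [1], converges locally and keeps oscillating about the extremum. Bhattacharjee and Subbarao [2] attenuate this oscillation with a decaying excitation amplitude. Their decay is *gated*: it slows down whenever a measure of the gradient is large. Pokhrel and Eisa [3] carried the idea to control-affine schemes. Yilmaz et al. [4] obtained local exponential convergence without bias by pairing a decaying excitation with a growing demodulation gain.

Convergence to a global extremum is usually obtained by smoothing. Tan et al. [5] start with a large amplitude and reduce it slowly. They need an assumption on a bifurcation diagram, which holds for quartic objectives and can fail for sextic ones. Mimmo et al. [6] also treat nonconvex objectives through the averaged gradient. Other global methods replace the loop by a sampled search (Khong et al. [7]) or a switching controller (Aminde et al. [8]).

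**Motivation:** The theorems of [2] are local, but its simulations pass over local maxima and reach the global one. In the second example this happens with initial amplitude $1$, while the scheme of [5] is run with amplitude $3.5$. This suggests a mechanism other than smoothing. We determine how far the observation can be turned into a theorem when the excitation is small and never increases.

**Contribution:** We work with the noise-free scalar loop of [2], with $\omega_h\ge\omega_l$, a small amplitude and separated time scales.

1. If $-\dot a/a\le\sigma\omega_l$ with $\sigma<2$, every strict local maximum traps the loop, whatever the amplitude law and the gain (Theorem 1).
2. For every sufficiently small $\varepsilon>0$, a rate-limited form of the second law of [2], with $\sigma=2(1+\varepsilon)$ and a large gain, achieves practical global optimization from most initial conditions (Theorem 2). The objective need only tend to $-\infty$ and have a null set of critical points. No state is added, and neither the large amplitude nor the bifurcation assumption of [5] is needed.
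3. In the same high-gain limit, ungated schedules whose rate ends below the threshold fail on every objective with exactly two unequal peaks and one valley as its critical points. The set of failures has area bounded below independently of the schedule (Theorem 3).

Several ingredients have precedents. Momentum as a means of exploration is studied by Attouch et al. [9], and its use in ESC by Michalowsky and Ebenbauer [10]. Optimization with speed-dependent friction appears in Karoni et al. [11]. A slowly lowered cap on an energy reservoir is a heuristic of Wood and Downs [12]. Our averaging lemma follows the method of Kasuga [13]. The area ratio behind Theorem 3 is Arnold's classical capture probability; see Neishtadt [14]. To our knowledge, the threshold and the use of the amplitude gate to select the highest peak are new.

**Organization:** Section 2 formulates the problem, and Section 3 states the results. Section 4 works through two examples, and Section 5 concludes. The proofs are in the Appendix.

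## 2 Preliminaries and problem formulation

With its stabilizing feedback absorbed, the plant is
$$\dot x=f(x,\theta),\qquad y=h(x),\tag{1}$$
where $f$ and $h$ are smooth and $\theta,y\in\mathbb R$.

**Assumption 1.** There is a smooth map $l$ with $f(l(\theta),\theta)=0$ for all $\theta$.

**Assumption 2.** For each constant $\theta$, the equilibrium $l(\theta)$ is locally exponentially stable.

The objective is $J=h\circ l$. The global statements use one more assumption.

**Assumption 3.** $J(\theta)\to-\infty$ as $|\theta|\to\infty$, and $J'\ne0$ almost everywhere.

We write $J^\star=\max J$. The maximizer need not be unique or nondegenerate. The loop of [2] is
$$\begin{aligned}\theta&=\hat\theta+a\sin\omega t,&\dot{\hat\theta}&=k\xi,\\ \dot\xi&=-\omega_l\xi+\omega_l(y-\eta)\sin\omega t,&\dot\eta&=\omega_h(y-\eta).\end{aligned}\tag{2}$$
We represent its parameters as
$$\omega_l=\omega\delta,\qquad\omega_h=b\,\omega_l,\qquad k=\kappa\,\omega_l,$$
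where $b\ge1$ is fixed and $\delta,\omega$ are small. Both examples of [2] have $b=\kappa=3$.

Given $R,r>0$ and an amplitude bound $\bar a\in(0,1]$, we call an initial condition *standard* if
$$(\hat\theta_0,a_0/\bar a)\in\mathcal P:=[-R,R]\times[\tfrac12,1],\quad\xi_0=0,\quad|\eta_0|\le R,\quad|x_0-l(\hat\theta_0)|\le r.$$

We call an amplitude *$\sigma$-limited* if it is positive, continuously differentiable and satisfies
$$0\le-\dot a\le\sigma\omega_l\,a.\tag{3}$$
It may be generated in any way, even with full knowledge of the plant.

The two laws of [2] have the form
$$\dot a=-\lambda g(a)\exp(-\gamma|\hat G|),\tag{4}$$
where $\hat G$ is a Kalman estimate of the gradient in scheme-1 and $\hat G=\xi$ in scheme-2. Both are $\sigma$-limited with $\sigma=(\lambda/\omega_l)\sup_{0<a\le\bar a}g(a)/a$. The tuning of [2] makes this number small.

## 3 Main results

We add a rate limiter to scheme-2:
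$$\dot a=-\omega_l\min\big\{2(1+\varepsilon)a,\ g(a)\exp(-\gamma|\xi|)\big\}.\tag{5}$$
The design parameters are $v_0,\varepsilon,N,\bar a>0$. They determine
$$a_*=\bar a\,e^{-2v_0/\varepsilon},\quad g(a)=a\max\{1,a/a_*\}^{\sqrt{a/a_*}},\quad\kappa=\frac{2N^2}{\bar a},\quad\gamma=\frac2\varepsilon\sqrt{\frac{2\kappa}{a_*}}.\tag{6}$$
Once $a\le a_*$, the limiter is inactive and (5) is scheme-2 with $g(a)=a$.

**Remark 1.** The following formal calculation explains the design. Put
$$s=\omega_lt,\qquad p=\xi\sqrt{2\kappa/a},\qquad\Omega=\sqrt{\kappa a/2},\qquad m=-\frac1{2a}\frac{da}{ds}.$$
For small $a$, averaging (2) gives
$$\frac{d\hat\theta}{ds}=\Omega p,\qquad\frac{dp}{ds}=\Omega J'(\hat\theta)-(1-m)p.$$
This is a particle in the potential $-J$ with friction $1-m$. The friction is negative exactly when the amplitude decays at a rate above $2\omega_l$.

Law (5) makes the friction negative at low speeds and positive above a slowly falling speed limit. At a given energy, the particle is fastest where $J$ is highest. It therefore loses energy only near the highest peaks and is expelled from the others.

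The loop has four time scales. From fastest to slowest, they belong to the plant, the excitation, the swings of $\hat\theta$, and the filters together with the amplitude. In contrast to [2] and [5], the amplitude is not slower than the filters.

When parameters are listed below as sufficiently large or small, each threshold may depend on the plant, the fixed data and the parameters listed earlier.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $I$ be a compact interval and $\bar J=\max_IJ$. Suppose that $0<D_0\le D_1$ satisfy:*

- *$\bar J-J>D_1$ at both ends of $I$;*
- *$J'\ne0$ at the points of $I$ where $D_0\le\bar J-J\le D_1$.*

*For each $\rho>0$ there exist $r,a^\dagger>0$ with the following property. Take any $\bar a\le a^\dagger$, any $R,\kappa,\sigma>0$, and any $\mu\in[0,1)$ with $(1-\mu)\sigma<2$. Let $\delta,\omega$ be sufficiently small. Consider any solution of (1)–(2) with a $\sigma$-limited amplitude and a standard initial condition such that $\hat\theta_0\in I$ and $\bar J-J(\hat\theta_0)\le D_0-\rho$. Then*
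$$\hat\theta(t)\in I,\qquad\bar J-J(\hat\theta(t))\le D_0\big(a_0/a(t)\big)^\mu+\rho\tag{7}$$
*for as long as $D_0(a_0/a(t))^\mu\le D_1$. In particular:*

*(a) If $\sigma<2$, the choice $\mu=0$ shows that $\hat\theta$ never leaves $I$.*

*(b) If $\sigma=2(1+\varepsilon)$ with $0<\varepsilon<1$, the choice $\mu=\varepsilon$ shows that $\hat\theta$ cannot leave $I$ until $a_0/a(t)\ge(D_1/D_0)^{1/\varepsilon}$.*

**Proof.** See Appendix A.

By Sard's theorem, every strict local maximum lies in arbitrarily short intervals $I$ that satisfy these hypotheses with $D_0<D_1$.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $R,\rho>0$. Take $v_0$ sufficiently large, $r$ and $\varepsilon$ sufficiently small, $N$ sufficiently large, $\bar a$ sufficiently small, and then $\delta,\omega$ sufficiently small. There is a set $\mathcal P_0\subset\mathcal P$ of area at most $\rho$ with the following property. Every solution of (1), (2), (5), (6) with a standard initial condition and $(\hat\theta_0,a_0/\bar a)\notin\mathcal P_0$ exists for all $t\ge0$ and satisfies:*

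*(a) $a(t)$ and $\xi(t)$ tend to zero exponentially;*

*(b) $J(\hat\theta(t))\ge J^\star-\rho$ whenever $a(t)\le\bar a\,e^{-2v_0/\varepsilon}$;*

*(c) $\theta(t)$ has a limit $\theta_\infty$, $x(t)\to l(\theta_\infty)$, and $y(t)\to J(\theta_\infty)\ge J^\star-\rho$.*

**Proof.** See Appendices B and C.

**Remark 2.** The amplitude in Theorem 2 is $2(1+\varepsilon)$-limited, so the constant $2$ in Theorem 1(a) cannot be increased. Moreover, $v_0$ does not depend on $\varepsilon$. Theorems 1(b) and 2(b) therefore show that passing from a lower strict peak to the highest one costs an attenuation factor $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.

The last result shows that fast decay without a gate does not give Theorem 2.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that the only critical points of $J$ are two maxima of different heights and a minimum $\theta_s$ between them. There exist $R,\rho_0>0$, depending only on $J$, with the following property. Let*
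$$\dot a=-2\omega_l\,m(u)\,a,\qquad u=\tfrac12\ln(\bar a/a),\qquad\kappa=2N^2/\bar a,\tag{8}$$
*where $m$ is any positive $C^1$ function with $\limsup_{u\to\infty}m(u)<1$. Take $r$ sufficiently small, $N$ sufficiently large, $\bar a$ sufficiently small, and then $\delta,\omega$ sufficiently small. Then, for all standard initial conditions with $(\hat\theta_0,a_0/\bar a)$ in a set of area at least $\rho_0$, the estimate $\hat\theta(t)$ eventually stays on the side of $\theta_s$ that contains the lower maximum.*

**Proof.** See Appendix D.

**Remark 3.** Formulas (6) contain no information about $J$. As in [1], [2] and [5], the plant determines only how large or small the parameters must be. We do not estimate these thresholds. The gain and the attenuation are large, and we make no claim of robustness to noise.

## 4 Illustrative examples

Both examples are analytical. They use the smoothed objective
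$$J_a(\theta)=\frac1\pi\int_0^{2\pi}J(\theta+a\sin\tau)\cos^2\tau\,d\tau.$$
Integration by parts gives
$$\frac1{2\pi}\int_0^{2\pi}J(\theta+a\sin\tau)\sin\tau\,d\tau=\frac a2J_a'(\theta).\tag{9}$$

**Example-1:** The second example of [2] has
$$J(\theta)=-\theta^4-\theta^3+20\theta^2-3\theta-4,$$
with $a_0=1$ and $\sigma=0.1$. There is a local maximum near $2.77$, and the global maximum is near $-3.59$.

Although this amplitude is not small, Lemma 1 of Appendix A applies directly. Since $J''\le41$, put
$$U=J_a-\tfrac{41}8a^2=J-\tfrac18a^2(12\theta^2+6\theta+1)-\tfrac18a^4.$$
For all $a\in[0,1]$ we have:

- $U<0$ on $[0,0.4]$ and at $\theta=4$;
- $J_a'\ge30\theta-3.75>0$ on $[0.4,1]$;
- $U>0$ on $[1,3.5]$, because $U(\theta,1)/\theta^2$ is concave there and positive at both ends;
- $J_a'<0$ on $[3.5,4]$.

The lemma therefore applies with $I=[0,4]$, $\mu=0$ and $D_0=D_1=\max_IJ$. For small $r,\delta,\omega$, neither scheme of [2] leaves $[0,4]$ from a standard initial condition with $\hat\theta_0\in[1,3.5]$.

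The simulation in [2] starts at $\hat\theta_0=4$, where $J=-16$ lies below the valley value of about $-4.11$. Its success is consistent with a crossing by momentum gained from that low start. Law (5) does not need such a start.

**Example-2:** Consider the narrow peak
$$J(\theta)=-\theta^2+5\exp\big(-(\theta-2)^2/\beta^2\big).$$
For small $\beta>0$, the global maximum is near $2$. As $\beta\to0$, the contribution of the peak to $J_a'(1)$ tends to zero uniformly in $a\ge0$. For $a\le1/2$ this is immediate. For $a\ge1/2$ it follows from (9), since the phases with $|a\sin\tau-1|\le\sqrt\beta$ have measure $O(\beta^{1/4})$.

Thus, for small $\beta$, we have $J_a'(1)<0$ at every amplitude. The averaged gradient flow underlying [5] cannot cross $\theta=1$ from the left under any positive amplitude schedule. Theorem 2 applies for every $\beta>0$.

## 5 Summary, conclusions, and future work

For the classical scalar loop with a small excitation, separated time scales and $\omega_h\ge\omega_l$, the rate $2\omega_l$ separates local from global behavior. Below it, no attenuation law removes the traps at strict local maxima. Just above it, a rate-limited gradient gate selects the highest peak from most initial conditions and then brings the loop to rest.

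We have not determined whether the limiter in (5) can be removed. The multivariable case is also open, since our proof uses the fact that a one-dimensional oscillation visits every point accessible at its energy.

## References

[1] M. Krstić and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36(4):595–601, 2000.

[2] D. Bhattacharjee and K. Subbarao. Extremum seeking control with attenuated steady-state oscillations. arXiv:2011.02518, 2020.

[3] S. Pokhrel and S. A. Eisa. Control-affine extremum seeking control with attenuating oscillations: A Lie bracket estimation approach. arXiv:2105.03985.

[4] C. T. Yilmaz, M. Diagne, and M. Krstić. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.

[5] Y. Tan, D. Nešić, I. M. Y. Mareels, and A. Astolfi. On global extremum seeking in the presence of local extrema. *Automatica*, 45(1):245–251, 2009.

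[6] N. Mimmo, L. Marconi, and G. Notarstefano. Uniform non-convex optimisation via extremum seeking. arXiv:2206.02313.

[7] S. Z. Khong, D. Nešić, C. Manzie, and Y. Tan. Multidimensional global extremum seeking via the DIRECT optimisation algorithm. *Automatica*, 49(7), 2013.

[8] N. O. Aminde, T. R. Oliveira, and L. Hsu. Global output-feedback extremum seeking control with source seeking experiments. arXiv:2405.15879.

[9] H. Attouch, X. Goudou, and P. Redont. The heavy ball with friction method, I. *Communications in Contemporary Mathematics*, 2(1):1–34, 2000.

[10] S. Michalowsky and C. Ebenbauer. The multidimensional n-th order heavy ball method and its application to extremum seeking. *IEEE Conference on Decision and Control*, 2014.

[11] A. Karoni, B. Leimkuhler, and G. Stoltz. Friction-adaptive descent: a family of dynamics-based optimization methods. arXiv:2306.06738.

[12] I. Wood and T. Downs. Demon algorithms and their application to optimization problems. *IEEE International Joint Conference on Neural Networks*, 1998.

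[13] T. Kasuga. On the adiabatic theorem for the Hamiltonian system of differential equations in the classical mechanics, I–III. *Proceedings of the Japan Academy*, 37, 1961.

[14] A. Neishtadt. Averaging method for systems with separatrix crossing. arXiv:1705.04347.

## Appendix A. Proof of Theorem 1

Throughout the Appendix, a dot denotes $d/ds$, and
$$s=\omega_lt,\quad\tau=\omega t=s/\delta,\quad m=-\frac{\dot a}{2a}\in[0,\sigma/2],\quad\Omega=\sqrt{\kappa a/2},\quad\nu=\max\{\delta,\omega\}^{1/4}.$$

### A.1 A normal form that is uniform as $a\to0$

Fix a compact interval $I$, and let $I_1$ be its closed $1$-neighborhood. By Assumption 2, $A(\theta)=\partial_xf(l(\theta),\theta)$ is Hurwitz. Let $P(\theta)$ be the smooth positive definite solution of $A^\top P+PA=-\mathrm{Id}$. Put $\tilde x=x-l(\theta)$ and $Q=\tilde x^\top P(\theta)\tilde x$.

We have $d\tilde x/dt=A\tilde x+O(|\tilde x|^2)-l'\,d\theta/dt$. Hence there is $r_1>0$ such that
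$$dQ/dt\le-\tfrac14|\tilde x|^2+C|d\theta/dt|^2\qquad(\theta\in I_1,\ Q\le r_1).\tag{10}$$
Choose $r$ so that $|\tilde x|\le r$ implies $Q<r_1$. Both numbers depend only on the plant and $I$.

The estimates below hold while $\hat\theta\in I$ and $Q\le r_1$, for small $\nu$. Their constants may depend on the plant, $I,\kappa,b,\bar a,\sigma$. They do not depend on $\delta$, $\omega$ or the amplitude signal.

Put $e=J(\hat\theta)-\eta$. Then $y-\eta=e+a\Gamma+O(|\tilde x|)$, where
$$\Gamma(\hat\theta,a,\tau)=\big(J(\hat\theta+a\sin\tau)-J(\hat\theta)\big)/a$$
extends smoothly to $a=0$. By (9), the function
$$\Pi(\hat\theta,a,\tau)=\int_0^\tau\big(\Gamma(\hat\theta,a,\tau')\sin\tau'-\tfrac12J_a'(\hat\theta)\big)d\tau'$$
is smooth and periodic in $\tau$. Define
$$\bar\xi=\xi+\delta(e\cos\tau-a\Pi),\qquad p=\bar\xi\sqrt{2\kappa/a},$$
$$q=e/\sqrt a,\qquad\chi=|\tilde x|/\sqrt a,\qquad n=(p^2+q^2+a)^{1/2}.$$
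Then $\xi\sqrt{2\kappa/a}=p+O(\delta n)$. Differentiation gives
$$\dot e=-be+O(|\xi|+a+|\tilde x|),$$
$$\dot{\bar\xi}=-\xi+\tfrac a2J_a'+O(|\tilde x|)+\delta\,O(|\dot e|+|\dot a|+a|\xi|).$$
Consequently,
$$\begin{aligned}\dot{\hat\theta}&=\Omega\,(p+O(\delta n)),\\ \dot p&=(m-1)p+\Omega J_a'(\hat\theta)+O(\delta n+\chi),\\ \dot q&=(m-b)q+O(|p|+\sqrt a+\delta n+\chi).\end{aligned}\tag{11}$$
Also, $d\theta/dt=\omega(\delta\kappa\xi+\delta\dot a\sin\tau+a\cos\tau)$. Together with (10), this yields
$$\Big|\frac{d\theta}{dt}\Big|\le C\omega\sqrt a\,n,\qquad\frac d{ds}\frac{\delta Q}a\le-\frac{\chi^2}{8\omega}+C\omega n^2.\tag{12}$$

### A.2 A moving energy barrier

Take $M\ge\max\{0,\max_{I_1}J''\}$, and put
$$L(\theta,a)=\bar J-J_a(\theta)+Ma^2/8,\qquad\bar J=\max_IJ.$$
Since $\partial_aJ_a\le(Ma/\pi)\int_0^{2\pi}\sin^2\tau\cos^2\tau\,d\tau=Ma/4$, we have $\partial_aL\ge0$. In particular, $L\ge\bar J-J\ge0$ on $I$.

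**Lemma 1.** *Let $0<D_0\le D_1$. Suppose that, for all $a\in[0,\bar a]$, we have $L>D_1$ at both ends of $I$ and $J_a'\ne0$ at the points of $I$ where $D_0\le L\le D_1$. Let $\mu\in[0,1)$, $(1-\mu)\sigma<2$ and $\varrho>0$. The following holds for sufficiently small $\nu$.*

*Suppose that at some time $t_1$,*
$$\hat\theta\in I,\quad Q\le r_1,\quad a\ge\varrho,\quad|\eta|\le1/\varrho,\quad\kappa\xi^2/a+L\le D_0-\varrho,$$
*and that $a$ is $\sigma$-limited afterwards. Put $D=D_0(a(t_1)/a)^\mu$. For as long as $D\le D_1$, we have $\hat\theta\in I$ and $\bar J-J(\hat\theta)\le D+\varrho$, and $p,q,\chi$ are bounded uniformly in time.*

**Proof.** Define
$$Y=\tfrac12p^2+\nu^2q^2+\delta Q/a,\qquad W=Y+L(\hat\theta,a)-\nu\Omega pJ_a'(\hat\theta)-D.$$
At time $t_1$ we have $W\le-\varrho+O(\nu)<0$.

While $W\le0$ and $D\le D_1$, we have $Y\le D_1+C\nu\sqrt Y$. Hence $Y\le C$, the cross term in $W$ is $O(\nu)$, and $L\le D+C\nu$. Thus $\hat\theta$ cannot reach an end of $I$. Furthermore, $n\le C/\nu$, so (12) gives $|d\theta/dt|\le C\nu^3$. By (10), $Q$ cannot exceed $r_1$. It remains to show that $\dot W<0$ whenever $W=0$.

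Write $\mathcal E=\delta n^2+n\chi$. From (11), $b\ge1$ and $\dot a\,\partial_aL\le0$, we obtain
$$\begin{aligned}\tfrac d{ds}(\tfrac12p^2+L)&\le(m-1)p^2+C\mathcal E,\\ \tfrac d{ds}q^2&\le2(m-1)q^2+C|q|(|p|+\sqrt a)+C\mathcal E,\\ \tfrac d{ds}(\Omega pJ_a')&=\tfrac\kappa2a(J_a')^2+O(p^2+\sqrt a|p|+\mathcal E).\end{aligned}$$
At $W=0$, the inequality $L\ge0$ gives
$$\dot D=2\mu mD\ge\mu mp^2+2\mu m\nu^2q^2-C\nu\sqrt a|p|.$$
Put $\alpha=1-(1-\mu)\sigma/2>0$. Combining these estimates with (12),
$$\begin{aligned}\dot W\le{}&-\alpha p^2-2\alpha\nu^2q^2-\frac{\chi^2}{8\omega}-\frac{\nu\kappa}2a(J_a')^2\\&+C\big[\nu p^2+\nu\sqrt a|p|+\nu^2|q|(|p|+\sqrt a)+\nu^4n^2+n\chi\big].\end{aligned}$$
Young's inequality gives
$$\begin{aligned}C\nu\sqrt a|p|&\le\tfrac\alpha4p^2+C'\nu^2a,\\ C\nu^2|q|(|p|+\sqrt a)&\le\tfrac\alpha2\nu^2q^2+C'\nu^2(p^2+a),\\ Cn\chi&\le\chi^2/(16\omega)+C'\nu^4n^2.\end{aligned}$$
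For small $\nu$, it follows that
$$\dot W\le-\alpha Y-\nu a\big(\tfrac\kappa2(J_a')^2-C\nu\big).\tag{13}$$

By compactness, there is $\zeta>0$ such that $|J_a'|\ge\zeta$ wherever $D_0-2\zeta\le L\le D_1+2\zeta$. If $Y\ge\zeta$, the right side of (13) is negative for small $\nu$. If $Y<\zeta$, then $W=0$ forces $|L-D|\le2\zeta$, and the right side is again negative. Thus $W$ stays negative. The bound on $Y$ bounds $p,q,\chi$. ∎

As $a\to0$, $L(\cdot,a)\to\bar J-J$ in $C^1(I)$. Under the hypotheses of Theorem 1, choose $a^\dagger\le1$ so that the hypotheses of Lemma 1 on $L$ hold and $L\le\bar J-J+\rho/2$ for $a\le a^\dagger$. This choice does not involve $\kappa$, $\sigma$ or $\mu$. Lemma 1 with $t_1=0$ and $\varrho=\min\{\rho/2,\bar a/2,1/R\}$ proves Theorem 1. ∎

## Appendix B. The reduced system

Put $u=\frac12\ln(\bar a/a)$ and $\kappa=2N^2/\bar a$, so that $\Omega=Ne^{-u}$. Laws (5) and (8) both have the form $m=m(\xi\sqrt{2\kappa/a},u)$. The function $m$ is positive, bounded, locally Lipschitz and independent of $N$ and $\bar a$; for (5), see (18) below.

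Writing $\theta$ for $\hat\theta$, the reduced system is
$$\dot\theta=Ne^{-u}p,\qquad\dot p=Ne^{-u}J'(\theta)+(m-1)p,\qquad\dot u=m(p,u).\tag{14}$$
Its vector field is $NX_0+X_1$, where $X_0=e^{-u}(p,J',0)$. Put
$$V=J^\star-J,\qquad H=\tfrac12p^2+V(\theta).$$
The flow of $X_0$ preserves $H$, $u$ and volume. Along (14), $\dot H=(m-1)p^2$.

**Lemma 2.** *Fix $N,S,E,\varrho>0$ and a compact interval $I\supset\{V\le E+1\}$, with $r,r_1$ as in A.1. Take $\bar a$, and then $\nu$, sufficiently small. Consider any standard initial condition for which the solution of (14) from $(\hat\theta_0,0,u_0)$ has $H\le E$ on $[0,S]$. On that interval, $(\hat\theta,\xi\sqrt{2\kappa/a},u)$ stays within $\varrho$ of this solution, $Q\le r_1$, and $\eta$ is bounded independently of $\nu$.*

**Proof.** We may take $\varrho$ so small that a deviation of at most $\varrho$ keeps $\hat\theta$ in $I$. Consider the maximal subinterval $[0,s']$ on which the deviation is at most $\varrho$ and $Q\le r_1$.

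There $y$, and hence $\eta$, is bounded. Since $a\ge\bar ae^{-\sigma S}/2$, the quantity $n$ is bounded independently of $\nu$. By (10) and (12), $Q$ cannot cross $r_1$, and $\int\chi^2ds=O(\nu^8)$.

By (11), $(\hat\theta,p,u)$ solves (14) with an initial error $O(\delta)$ and a forcing whose $L^1$ norm is at most
$$NS\bar a\max_{I_1}|J''|+O(\nu^4).$$
System (14) does not depend on $\bar a$ or $\nu$. Gronwall's inequality therefore makes the deviation smaller than $\varrho/2$, so $s'=S$. ∎

The area of $\{H\le E\}$ in the $(\theta,p)$-plane is
$$\mathcal A(E)=2\int\sqrt{2(E-V)_+}\,d\theta=\int_0^E\mathcal T(E')\,dE',\qquad\mathcal T(E)=2\int_{V<E}\frac{d\theta}{\sqrt{2(E-V)}}.$$
Thus $\mathcal A$ is absolutely continuous and strictly increasing.

If $E$ is a regular value of $V$, then $\{H=E\}$ consists of finitely many periodic orbits of the field $(p,J')$. Their periods add up to $\mathcal T(E)$. By the theorems of Sard and Fubini, almost every point lies on such an orbit. We reset $\mathcal T=0$ at the critical values. Tonelli's theorem gives
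$$\int_{H\le E}\mathcal T(H)p^2\,d\theta\,dp=\int_0^E\mathcal T\mathcal A=\tfrac12\mathcal A(E)^2<\infty.\tag{15}$$
If $E(s)$ is Lipschitz and $\mathcal T(E)\dot E$ is integrable, then $\mathcal A(E(s))$ is a primitive of $\mathcal T(E)\dot E$. This follows by truncating $\mathcal T$ and using dominated convergence.

For a function $\phi$, let $\bar\phi$ denote its time average over the periodic orbits of $X_0$.

**Lemma 3.** *Let $\mathcal K=\{H\le E\}\times[0,\bar u]$, $\phi\in L^1(\mathcal K)$ and $S,\zeta>0$. Follow each solution of (14) until time $S$ or its first exit from $\mathcal K$, whichever comes first. Outside a set of initial points whose volume tends to zero as $N\to\infty$, both $\phi$ and $\bar\phi$ are integrable along the solution and*
$$\Big|\int_{s'}^{s''}(\phi-\bar\phi)\,ds\Big|\le\zeta$$
*on every subinterval. Moreover, almost every solution spends zero time in any given null set.*

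**Proof.** The divergence of (14) is that of $X_1$, so it is essentially bounded near $\mathcal K$, independently of $N$. Liouville's volume estimate, which extends to Lipschitz fields by mollification, gives
$$\int_{\mathcal K}\int|\psi(z(s))|\,ds\,dz(0)\le C\|\psi\|_{L^1(\mathcal K)}\tag{16}$$
for every $\psi$, where $z=(\theta,p,u)$ and $C$ is independent of $N$. This proves the claims about integrability and null sets.

Let $\Phi_\varsigma$ be the flow of $X_0$, and put $\langle\psi\rangle_T=T^{-1}\int_0^T\psi\circ\Phi_\varsigma\,d\varsigma$. This operator is an $L^1$ contraction. By the mean ergodic theorem, $\langle\phi\rangle_T\to\bar\phi$ in $L^1$.

Given $\zeta'>0$, choose $T$ and a smooth $\phi_1$ with $\|\langle\phi\rangle_T-\bar\phi\|_1\le\zeta'$ and $\|\phi-\phi_1\|_1\le\zeta'$. The smooth function
$$\psi=-\int_0^T(1-\varsigma/T)\,\phi_1\circ\Phi_\varsigma\,d\varsigma$$
satisfies $X_0\psi=\phi_1-\langle\phi_1\rangle_T$. Hence $\|\phi-\bar\phi-X_0\psi\|_1\le3\zeta'$.

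Along (14), $X_0\psi=(\dot\psi-X_1\psi)/N$, whose integral over any subinterval is $O(1/N)$. By (16), the supremum of $|\int(\phi-\bar\phi)\,ds|$ over subintervals has $L^1(\mathcal K)$ norm at most $3C\zeta'+O(1/N)$. Since $\zeta'$ is arbitrary, Markov's inequality completes the proof. ∎

Standard initial conditions lie on the plane $p=0$, so we must relate area on that plane to volume. Let $\Psi_N(\theta,u,\varsigma)$ be the point reached from $(\theta,0,u)$ at time $s=\varsigma/N$. This is the flow of $X_0+X_1/N$, and it converges to that of $X_0$ uniformly on compact sets. Where $m$ is $C^1$, Liouville's formula gives
$$|\det D\Psi_N|=e^{-u}|J'(\theta)|\,(1+O(1/N)).\tag{17}$$
Passing from $(\theta,u)$ to $(\theta,a/\bar a)\in\mathcal P$ multiplies areas by a factor between $1$ and $2$.

## Appendix C. Proof of Theorem 2

We may assume $\rho,\varepsilon\le1$. Put
$$u_*=v_0/\varepsilon,\qquad v=(v_0-\varepsilon u)_+,\qquad w=(v-\varepsilon)_+.$$
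Equations (5) and (6) become
$$m(p,u)=\min\Big\{1+\varepsilon,\ \tfrac12\exp\Big(\tfrac2\varepsilon e^{u_*-u}(v-|p|)\Big)\Big\}.\tag{18}$$
Hence
$$m=1+\varepsilon\ \text{ if }|p|\le v-\varepsilon,\qquad m\le\tfrac12\ \text{ if }|p|\ge v.\tag{19}$$

**Step 1: Constants.** By Assumption 3, choose $\zeta_0>0$ so that $\{|\theta|\le R:|J'|<\zeta_0\}$ has length at most $\rho/2$. Define
$$\Sigma=\{(\theta,0,u):|\theta|\le R,\ |J'(\theta)|\ge\zeta_0,\ 0\le u\le\tfrac12\ln2\}.$$
Choose $\varsigma_0>0$ so that $|dp/d\varsigma|\ge\zeta_0/2$ on the arcs of $X_0$ of duration $\varsigma_0$ that start in $\Sigma$. Put
$$\varrho_0=\rho\zeta_0\varsigma_0/8,\qquad E_0=1+\max_{[-R,R]}V,\qquad Z=\{H\le E_0\}\times[0,1].$$
Let $I_0$ be the smallest interval containing $\{V\le E_0\}$, and put $E_1=\max_{I_0}V\ge E_0$. Choose $\Lambda_0>0$ with $\mathcal A(E_1)e^{-\Lambda_0}\le\varrho_0/2$.

The critical values of $V$ form a closed null set. We can therefore choose $0<2d<\Delta<\rho/6$ so that $[\Delta-2d,\Delta]$ contains none of them. Let $\ell>0$ be the least length of the finitely many components of $\{V\le\Delta-2d\}$, and put $c=\ell\sqrt d/2$.

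Take any $v_0\ge\sqrt{2E_1}+2\Lambda_0+2$, and put $E_2=v_0^2/2+\Delta$. Take any $\varepsilon$ satisfying
$$2v_0\varepsilon\le d,\qquad\varepsilon\mathcal A(E_2)\le c,\qquad2v_0\varepsilon(\mathcal A(E_2)+1)\le cd/3.\tag{20}$$
Let $m_0>0$ be the minimum of $m$ on $\{H\le E_2\}\times[0,u_*+1]$. Put $S=(u_*+1)/m_0$ and $\mathcal K=\{H\le E_2\}\times[0,u_*]$. None of these quantities depends on $N$.

Define $F=H-w^2/2$. Call a solution of (14) *successful* if $F\le\Delta$ for all $s\ge0$. Steps 2–4 show that, for large $N$, the unsuccessful points of $Z$ have volume at most $\varrho_0$.

**Step 2: Escape from the lower peaks.** Let $G=\{V\le\Delta\}$. The energy needed to reach $G$ from $\theta$ is
$$B(\theta)=\min_{\theta'\in G}\ \max\{V(\theta''):\theta''\text{ between }\theta\text{ and }\theta'\}.$$
This function is continuous, equals $V$ on $G$, and is at most $E_1$ on $I_0$. It is locally constant where $B>V$, since nearby points can then be joined below the level $B$.

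Consider the open set $\mathcal C=\{H<B(\theta)\}$ of states cut off from $G$. While a solution stays in $\mathcal C$, the value $B(\theta)$ is constant.

Put $s_1=\Lambda_0/\varepsilon$. For solutions starting in $Z$ and $s\le s_1$, we have $u\le1+2s_1$, and hence $w\ge\sqrt{2E_1}$. A solution that stays in $\mathcal C$ on $[0,s_1]$ has $H<E_1$ there, so $m=1+\varepsilon$ by (19).

For each initial $u$, these solutions follow a planar flow of divergence $\varepsilon$ and end in $\{H\le E_1\}$. Their initial points therefore have total volume at most $\mathcal A(E_1)e^{-\varepsilon s_1}\le\varrho_0/2$.

Every other solution from $Z$ is first outside $\mathcal C$ at a time $s_0\in[0,s_1]$. On $[0,s_0]$ it has $H\le E_1$, and hence $F\le0$.

**Step 3: No recapture.** A solution cannot enter $\mathcal C$ while $F\le\Delta$. Indeed, in $\mathcal C$ we have $B>V$, so $V>\Delta$. Therefore
$$\tfrac12p^2=F+\tfrac12w^2-V<\tfrac12w^2.$$
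By (19), $\dot H\ge0$ there. Since $B$ is constant, $B-H$ cannot increase from zero.

**Step 4: The energy follows the speed limit.** Let $\phi=\mathcal T(H)(m-1)p^2$, which is integrable on $\mathcal K$ by (15). We claim that
$$\bar\phi\le-c\quad\text{almost everywhere on }\{F\ge\Delta-d\}\cap(\mathcal K\setminus\mathcal C).\tag{21}$$

Take a point of this set on a regular energy level. Its $X_0$-orbit projects onto a component of $\{V\le H\}$. That component meets $G$, because $H\ge B$. The minimum of $V$ on it is thus a critical value not exceeding $\Delta$, and so is below $\Delta-2d$.

The orbit therefore crosses, in both directions, an interval of length $\ell$ on which $V\le\Delta-2d$. On that interval,
$$p^2\ge w^2+2d\ge v^2-2v_0\varepsilon+2d\ge v^2+d,$$
so $m\le1/2$. Elsewhere $m-1\le\varepsilon$. By (20),
$$\oint(m-1)|p|\,|d\theta|\le\varepsilon\mathcal A(E_2)-\ell\sqrt d\le-c.$$
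Now $\bar\phi$ equals this integral multiplied by $\mathcal T(H)/T$, where $T\le\mathcal T(H)$ is the period of the orbit under $(p,J')$. This proves (21).

Choose $\zeta\in(0,1]$ so that, for $E',E''\in[0,E_2]$, the inequality $\mathcal A(E'')-\mathcal A(E')\le\zeta$ implies $E''-E'\le d/3$. For large $N$, the exceptional set of Lemma 3 has volume at most $\varrho_0/2$. Consider a solution from $Z$ that avoids this set and the one from Step 2.

Suppose that $F$ first reaches $\Delta$ at a time $s''$ with $u(s'')\le u_*$. The solution is in $\mathcal K$ until then, and $s''\le S$. Let $s'>s_0$ be the last earlier time with $F=\Delta-d$. By Step 3, (21) applies at almost every time in $[s',s'']$. Thus
$$\mathcal A(H(s''))-\mathcal A(H(s'))\le-c(s''-s')+\zeta.$$
It follows that $H(s'')-H(s')\le d/3$ and $s''-s'\le(\mathcal A(E_2)+1)/c$.

The quantity $w^2/2$ decreases at a rate of at most $2v_0\varepsilon$. Using (20), we obtain the contradiction
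$$d=F(s'')-F(s')\le d/3+d/3.$$
So $F<\Delta$ until $u=u_*$. Afterwards $v=0$ and $m\le1/2$, so $F=H$ is nonincreasing. The solution is successful.

**Step 5: Initial conditions at rest.** For large $N$, the map $\Psi_N$ sends $\Sigma\times[0,\varsigma_0]$ into $Z$, where $m$ is constant and $F\le0$. It is injective there, because $p$ is strictly monotone along each arc. By (17), its Jacobian has modulus at least $\zeta_0/2$.

If a point of $\Sigma$ is unsuccessful, so is every point of its arc. The unsuccessful part of $\Sigma$ therefore has area at most $2\varrho_0/(\zeta_0\varsigma_0)=\rho/4$. Let $\mathcal P_0$ consist of its image in $\mathcal P$ and the points with $|J'(\hat\theta_0)|<\zeta_0$. The area of $\mathcal P_0$ is less than $\rho$.

**Step 6: The original system.** A successful solution has $H\le E_2$ at all times and $u(S)\ge u_*+1$. It has $H\le\Delta$ whenever $u\ge u_*-1$, since $w=0$ there.

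Apply Lemma 2 with $E=E_2$. For small $\bar a$ and then small $\nu$, the original solution has $a(S)\le a_*$. It also has $V(\hat\theta)\le2\Delta$ at all times $s\le S$ with $a\le a_*$, and $\kappa\xi^2/a+L\le3\Delta$ at $s=S$.

After time $S$, the law is $\dot a=-ae^{-\gamma|\xi|}$, which is $1$-limited. Choose a regular value $D_0=D_1\in(4\Delta,5\Delta)$ of $V$. For small $\bar a$, Lemma 1 applies on the interval of Lemma 2, with $\mu=0$ and some $\varrho\le\Delta$ independent of $\nu$. It gives $V(\hat\theta)\le6\Delta<\rho$ for all later times. This proves (b), and the solution is bounded.

The bounds on $p,q,\chi$ give $|\xi|+|\tilde x|\le C\sqrt a$, where $C$ may now depend on all parameters. Hence $e^{-\gamma|\xi|}$ is bounded away from zero, and $a$, $\xi$ and $\tilde x$ decay exponentially. In particular, $\dot{\hat\theta}=\kappa\xi$ is integrable. Statements (a) and (c) follow. ∎

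## Appendix D. Proof of Theorem 3

Put $E_s=V(\theta_s)$. The set $\{H<E_s\}$ has two components: $G_1$ around the higher maximum and $G_2$ around the lower one. Write their areas as $\beta_i\mathcal A(E_s)$, so that $\beta_1+\beta_2=1$. Let $\mathcal A_i(E)$ be the area of $G_i\cap\{H\le E\}$.

Define $\tilde{\mathcal A}=\mathcal A_i(H)/\beta_i$ on $G_i$ and $\tilde{\mathcal A}=\mathcal A(H)$ elsewhere. Equivalently,
$$\tilde{\mathcal A}=\mathcal A(\max\{H,E_s\})+\sum_i\frac{\mathcal A_i(H_i)-\mathcal A_i(E_s)}{\beta_i},$$
where $H_i$ equals $H$ on $G_i$ and $E_s$ elsewhere. Each $H_i$ is locally Lipschitz, so the chain rule stated after (15) applies term by term. Let $\tilde{\mathcal T}$ be the derivative of $\tilde{\mathcal A}$ with respect to $H$ in each of the three regions.

Put $\Lambda(u)=\int_0^u(1-1/m)\,du'$, which tends to $-\infty$. Between the levels $u_0$ and $u_1$, the planar flow of (14) multiplies areas by $e^{\Lambda(u_1)-\Lambda(u_0)}$. Along almost every solution,
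$$\frac d{ds}\big(e^{-\Lambda}\tilde{\mathcal A}\big)=\phi:=e^{-\Lambda}(m-1)(\tilde{\mathcal T}p^2-\tilde{\mathcal A}).$$
This function is locally integrable by (15). The mean of $p^2$ over an orbit is its enclosed area divided by its period, which equals $\tilde{\mathcal A}/\tilde{\mathcal T}$. Thus $\bar\phi=0$.

Let $Z=\{E_s+1\le H\le E_s+2\}\times[0.1,0.2]$. Choose $u_1\ge2$ so that $\sup_{u\ge u_1-1}m<1$ and
$$e^{\Lambda(u_1)-\Lambda(u_0)}\mathcal A(E_s+2)\le\mathcal A(E_s)/3\qquad(0.1\le u_0\le0.2).$$
Since $dH/du\le2H$, solutions from any bounded set reach $u=u_1$ within a time and an energy bound independent of $N$.

Apply Lemma 3. Outside a subset of $Z$ of volume $o(1)$ as $N\to\infty$, the value of $\tilde{\mathcal A}$ at $u_1$ lies within $o(1)$ of the interval
$$e^{\Lambda(u_1)-\Lambda(u_0)}\,[\mathcal A(E_s+1),\mathcal A(E_s+2)].$$
The part of $G_1$ on which $\tilde{\mathcal A}$ lies in a given interval has area at most $\beta_1$ times the length of that interval. Pulling back for each $u_0$, the points of $Z$ that end in $G_1$ have volume at most $\beta_1|Z|+o(1)$.

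For large $N$, a subset of $Z$ of volume at least $\beta_2|Z|/2$ therefore ends in
$$G_2\cap\{\tilde{\mathcal A}\le\mathcal A(E_s)/2\}=G_2\cap\{H\le E_3\},$$
where $E_3<E_s$. These solutions remain there, since $m<1$ afterwards.

The $X_0$-orbits in $Z$ cross $p=0$ transversally, and their periods are bounded in terms of $J$ alone. For large $N$, every point of $Z$ is thus of the form $\Psi_N(\theta,u,\varsigma)$ with
$$V(\theta)\le E_s+3,\qquad0\le u\le0.2,\qquad0\le\varsigma\le\varsigma_1,$$
where $\varsigma_1$ depends only on $J$. Choose $R$ with $\{V\le E_s+3\}\subset[-R,R]$. By (17) and the area formula, the points of $\mathcal P$ whose reduced solutions lie in $G_2\cap\{H\le E_3\}$ at $u_1$ have area at least
$$\rho_0=\frac{\beta_2|Z|}{4\varsigma_1\max_{[-R,R]}|J'|}.$$
This number depends only on $J$.

Finally, apply Lemma 2 up to a time $S$ at which all these reduced solutions have $u\ge u_1$. The original solutions then have $u\ge u_1-1$, so their amplitudes are afterwards $\sigma$-limited for some $\sigma<2$. Apply Lemma 1 with $\mu=0$ on the closure of the projection of $G_2$, with $D_0=D_1$ corresponding to the regular level $V=(E_3+E_s)/2$. The estimate $\hat\theta$ stays in that interval forever. ∎
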